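# A Short Proof of the Rademacher Bound for Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust learning selects a model by its worst expected loss over distributions close to the data. For Cressie-Read neighborhoods, Zhou and Liu (2026) bounded the resulting excess risk by a Rademacher complexity. Their argument starts from strong duality for general $f$-divergences, eliminates one dual variable, and confines the other to an interval. We prove their theorem without invoking a duality theorem or solving an optimization problem. A single identity, read at the two ends of an interval and at one point between them, replaces all of these steps. The proof gives smaller constants and needs neither a bounded instance space nor semicontinuous losses.

## 1 Introduction

A model with small average loss can still perform badly when the population is reweighted. Distributionally robust learning (DRL) guards against this by charging each model for the least favorable reweighting within a given budget.

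Let $P$ be a distribution on a measurable space $\mathcal Z$, and let $\mathcal H$ be a class of loss functions on $\mathcal Z$. Fix $k\in(1,\infty)$ and $\rho>0$. The *robust risk* of $h$ under a distribution $\mu$ is

$$
R_k(\mu,h):=\sup_{Q\ll\mu}\Big\{\mathbb E_Q[h]:\ \mathbb E_\mu\Big[f_k\Big(\frac{dQ}{d\mu}\Big)\Big]\le\rho\Big\},
\qquad f_k(t):=\frac{t^k-kt+k-1}{k(k-1)}.
$$

Given the empirical distribution $P_n$ of an i.i.d. sample $Z_1,\dots,Z_n$ from $P$, the learner returns

$$
\hat h\in\operatorname*{argmin}_{h\in\mathcal H}R_k(P_n,h).
$$

Duchi and Namkoong (2021) analyzed $\hat h$ using sup-norm covering numbers, which can be infinite even for VC classes. The main theorem of Zhou and Liu (2026, Theorem 10) uses Rademacher complexity instead. To pass from robust risks to ordinary expectations, they rely on four results:

1. the strong duality theorem of Shapiro (2017) (their Lemma 1);
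2. the Fenchel conjugate of $f_k$ (their Lemma 25);
3. a minimization over the multiplier of the divergence constraint (their Lemma 2);
4. a restriction of the remaining multiplier to a compact interval (their Lemma 7).

This paper makes two contributions.

- We replace all four results by Lemma 3, whose proof uses Hölder's inequality and the intermediate value theorem. The theorem then follows from the textbook Rademacher bound for ordinary expectations.
- The same proof lowers the constants $2$ and $3$ of the theorem to $2^{1-1/k}$ and $2$, and removes its topological assumptions. The first of these constants is optimal.

The proof is complete by the end of §3.

## 2 Preliminaries

We write

$$
p:=\frac{k}{k-1},\qquad c:=\big(1+k(k-1)\rho\big)^{1/k}>1
$$

for the quantities that Zhou and Liu call $k_*$ and $c_k$. Let $t_+:=\max\{t,0\}$ and $\|u\|_{q,\mu}:=(\mathbb E_\mu|u|^q)^{1/q}$.

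**Feasible densities.** A *$\mu$-density* is a measurable $L\ge0$ with $\mathbb E_\mu[L]=1$. It satisfies $\mathbb E_\mu[f_k(L)]=(\mathbb E_\mu[L^k]-1)/(k(k-1))$, so the definition of the robust risk reads

$$
R_k(\mu,h)=\sup\big\{\mathbb E_\mu[Lh]:\ L\text{ is a }\mu\text{-density},\ \|L\|_{k,\mu}\le c\big\}. \tag{1}
$$

We call the densities in (1) *feasible*.

**Rademacher complexity.** For a function class $\mathcal G$, let

$$
\mathcal R_n(\mathcal G):=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\varepsilon_i g(Z_i),
$$

where the $\varepsilon_i$ are independent uniform signs, independent of the sample. As is customary, suprema over function classes and the quantity $R_k(P,\hat h)$ are taken to be measurable.

Our only probabilistic tool is the following standard bound (Mohri, Rostamizadeh, and Talwalkar 2012, Theorem 3.1). We recall its usual proof.

**Lemma 1.** *If the functions in $\mathcal G$ take values in $[0,b]$, then with probability at least $1-\delta$,*

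$$
\sup_{g\in\mathcal G}\big(\mathbb E_P[g]-\mathbb E_{P_n}[g]\big)\le2\mathcal R_n(\mathcal G)+b\sqrt{\frac{\log(1/\delta)}{2n}}.
$$

*Proof.* Call the supremum $S$. Changing one observation changes $S$ by at most $b/n$, so the bounded differences inequality (McDiarmid 1989) gives $\Pr(S>\mathbb ES+t)\le e^{-2nt^2/b^2}$. For an independent copy $(Z_i')$ of the sample, Jensen's inequality and symmetry give

$$
\mathbb ES\le\mathbb E\sup_{g}\frac1n\sum_i\varepsilon_i\big(g(Z_i')-g(Z_i)\big)\le2\mathcal R_n(\mathcal G).\qquad\square
$$

## 3 Learning Guarantees for DRL

In §3.1 we bound a difference of robust risks by a difference of ordinary expectations. In §3.2 we deduce the excess risk bound. We need one assumption.

**Assumption 2.** Every $h\in\mathcal H$ is measurable and takes values in $[0,M]$, where $0<M<\infty$.

Set $a:=M/(c-1)$ and $B:=M+a=ca$. The class appearing in Zhou and Liu's theorem is

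$$
\psi\circ\Phi:=\big\{(h-\eta)_+^p:\ h\in\mathcal H,\ \eta\in[-a,M]\big\}.
$$

Its members take values in $[0,B^p]$.

### 3.1 Comparing Robust Risks

**Lemma 3.** *For every distribution $\mu$ and every $h\in\mathcal H$, there is a function $g\in\psi\circ\Phi$ such that, for all distributions $\nu$,*

$$
R_k(\nu,h)-R_k(\mu,h)\le c\,\big(\mathbb E_\nu[g]-\mathbb E_\mu[g]\big)_+^{1/p}.
$$

*Proof.* Put $r:=R_k(\mu,h)\in[0,M]$ and $u_\eta:=(h-\eta)_+$. We first find $\eta\in[-a,r]$ with

$$
\eta+c\,\|u_\eta\|_{p,\mu}\le r. \tag{2}
$$

If $h\le r$ holds $\mu$-almost surely, take $\eta=r$. Otherwise $L_\eta:=u_\eta^{p-1}/\mathbb E_\mu[u_\eta^{p-1}]$ is a well-defined $\mu$-density for every $\eta\in[-a,r]$. Since $(p-1)k=p$, its norm is

$$
N(\eta):=\|L_\eta\|_{k,\mu}=\frac{\|u_\eta\|_{p,\mu}^{p-1}}{\mathbb E_\mu[u_\eta^{p-1}]},
$$

which is continuous in $\eta$ by bounded convergence. Since $h=\eta+u_\eta$ wherever $L_\eta>0$,

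$$
\mathbb E_\mu[L_\eta h]=\eta+N(\eta)\,\|u_\eta\|_{p,\mu}. \tag{3}
$$

We read this identity at three points.

- At $\eta=-a$, the left side is at most $M$, and $u_\eta\ge a$. Hence $N(-a)\le(M+a)/a=c$.
- At $\eta=r$, the right side exceeds $r$, so $L_r$ is not feasible. Hence $N(r)>c$.
- By the intermediate value theorem, $N(\eta)=c$ for some $\eta\in[-a,r]$. There $L_\eta$ is feasible, so the left side is at most $r$. This is (2).

Fix $\eta$ satisfying (2). For any feasible $\nu$-density $L$, the bound $h\le\eta+u_\eta$ and Hölder's inequality give

$$
\mathbb E_\nu[Lh]\le\eta+c\,\|u_\eta\|_{p,\nu}\le r+c\big(\|u_\eta\|_{p,\nu}-\|u_\eta\|_{p,\mu}\big).
$$

Take the supremum over $L$, set $g:=u_\eta^p$, and use $x^{1/p}-y^{1/p}\le(x-y)_+^{1/p}$ for $x,y\ge0$. $\square$

### 3.2 Excess Risk Bounds

**Theorem 4.** *Suppose that Assumption 2 holds, and let $C_3:=cB=c^2M/(c-1)$. For each $h\in\mathcal H$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

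$$
R_k(P,\hat h)-R_k(P,h)\le2^{1/p}c\,\big(\mathcal R_n(\psi\circ\Phi)\big)^{1/p}+2C_3\Big(\frac{\log(2/\delta)}{2n}\Big)^{\frac1{2p}}. \tag{4}
$$

*Proof.* Let $g_0$ and $\hat g$ be the functions that Lemma 3 provides for $(P,h)$ and $(P_n,\hat h)$, respectively. The function $g_0$ does not depend on the sample. Put $s:=B^p\sqrt{\log(2/\delta)/(2n)}$.

Apply Lemma 1 at level $\delta/2$ to $\psi\circ\Phi$, and again to the singleton $\{B^p-g_0\}$, whose Rademacher complexity is zero. With probability at least $1-\delta$, we obtain both

$$
\mathbb E_P[\hat g]-\mathbb E_{P_n}[\hat g]\le2\mathcal R_n(\psi\circ\Phi)+s
\qquad\text{and}\qquad
\mathbb E_{P_n}[g_0]-\mathbb E_P[g_0]\le s.
$$

The inequality $R_k(P_n,\hat h)\le R_k(P_n,h)$, Lemma 3 and the subadditivity of $t\mapsto t^{1/p}$ then yield

$$
\begin{aligned}
R_k(P,\hat h)-R_k(P,h)
&\le\big[R_k(P,\hat h)-R_k(P_n,\hat h)\big]+\big[R_k(P_n,h)-R_k(P,h)\big]\\
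&\le c\big(2\mathcal R_n(\psi\circ\Phi)+s\big)^{1/p}+c\,s^{1/p}\\
&\le c\big(2\mathcal R_n(\psi\circ\Phi)\big)^{1/p}+2c\,s^{1/p}.
\end{aligned}
$$

The last line is the right side of (4). $\square$

**Remark 5.** Theorem 10 of Zhou and Liu (2026) is (4) with the larger coefficients $2c$ and $3C_3$, for the same class $\psi\circ\Phi$ and the same $C_3$. It also assumes that $\mathcal Z$ is bounded and that the losses are upper semicontinuous. Theorem 4 therefore implies it for all values of the parameters.

**Remark 6.** One may replace $R_k(P,h)$ in (4) by $\inf_{h'\in\mathcal H}R_k(P,h')$, even when the infimum is not attained. Choose $h_j$ whose risks decrease to the infimum. The corresponding events (4) decrease with $j$, so their intersection still has probability at least $1-\delta$.

## 4 Example Bounds

We give one application of Theorem 4 and one example showing its limits. Neither is needed for its proof.

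### 4.1 Bounds in Terms of the Loss Class

We use the contraction inequality: $\mathcal R_n(\phi\circ\mathcal G)\le\ell\,\mathcal R_n(\mathcal G)$ for every $\ell$-Lipschitz $\phi:\mathbb R\to\mathbb R$ (Mohri, Rostamizadeh, and Talwalkar 2012, Lemma 4.2). Following Zhou and Liu (2026, Remark 13), we apply it to a truncated power.

**Proposition 7.** *Under Assumption 2,*

$$
\mathcal R_n(\psi\circ\Phi)\le pB^{p-1}\Big(\mathcal R_n(\mathcal H)+\frac{B}{2\sqrt n}\Big).
$$

*Proof.* The interval $[-a,M]$ has length $B$. Hence the class of differences $h-\eta$ has Rademacher complexity

$$
\mathcal R_n(\mathcal H)+\frac B2\,\mathbb E\Big|\frac1n\sum_i\varepsilon_i\Big|\le\mathcal R_n(\mathcal H)+\frac{B}{2\sqrt n}.
$$

Apply contraction with $\phi(t)=\min\{t_+,B\}^p$, which is $pB^{p-1}$-Lipschitz. $\square$

In particular, the excess risk is $O_P(n^{-1/(2p)})$ whenever $\mathcal R_n(\mathcal H)=O(n^{-1/2})$.

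### 4.2 Optimality of the Leading Constant

**Proposition 8.** *The factor $2^{1/p}$ in Theorem 4 cannot be replaced by a smaller number depending only on $k$.*

*Proof.* Let $P$ be uniform on $[0,1]$, and put $M=1$, $q=c^{-p}$ and $A=[0,q]$. Let $\mathcal H$ consist of the zero function and the indicators of $A\setminus T$ for finite sets $T$.

The indicator $\hat h$ of $A\setminus\{Z_1,\dots,Z_n\}$ has empirical robust risk zero, so it is an empirical minimizer. The density $\mathbf 1_A/q$ has $k$-norm $q^{-1/p}=c$, so it is feasible. Thus $\hat h$ has excess risk $1$ for every sample.

Every $g\in\psi\circ\Phi$ is constant outside $A$, so

$$
\sum_i\varepsilon_ig(Z_i)\le B^p\,\#\{i:Z_i\in A,\ \varepsilon_i=1\}+B^p\Big|\sum_{i:Z_i\notin A}\varepsilon_i\Big|.
$$

It follows that $\mathcal R_n(\psi\circ\Phi)\le B^p(q/2+n^{-1/2})$. If (4) holds with $\kappa$ in place of $2^{1/p}$, then letting $n\to\infty$ gives $1\le\kappa\,2^{-1/p}B$. Finally, $B=c/(c-1)\to1$ as $\rho\to\infty$, so $\kappa\ge2^{1/p}$. $\square$

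## 5 Related Work

**The dual formula.** Inequality (2), together with Hölder's inequality, recovers the known formula

$$
R_k(\mu,h)=\min_\eta\big\{\eta+c\,\|(h-\eta)_+\|_{p,\mu}\big\}.
$$

The right side is the higher moment risk measure of Krokhmal (2007). The formula and the extremal densities $L_\eta$ appear in Dentcheva, Penev, and Ruszczyński (2010); see also Pichler and Schlotter (2018, Theorem 13). Duchi and Namkoong (2021) derive the formula from Shapiro (2017), and the interval $[-a,M]$ also comes from their analysis.

The closest direct argument we know is that of Pichler and Schlotter (2018, Proposition 15 and Theorem 16), written for negative conjugate exponents. It also uses the equality case of Hölder's inequality, which is the content of (3). They determine when the dual infimum is attained, differentiate at the minimizer, and construct a separate density when there is a large atom at the essential supremum. For the penalized problem, Bobkov and Duggal (2025) obtain densities of the same shape by weak compactness and perturbation, and fix the normalizing threshold by continuity.

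Our simplification is to test feasibility at $-a$ and at the robust risk $r$ itself. This produces the threshold and its range together, with no differentiation and no analysis of whether an optimum is attained.

**Statistical guarantees.** The argument in §3.2 follows an established pattern: one fixes a dual variable, then uses a uniform bound for the learned hypothesis and a single-function bound for the comparator. Lee and Raginsky (2018) do this for Wasserstein neighborhoods, and we claim no novelty for that step. Our comparison with Zhou and Liu (2026) concerns the chain of lemmas set out in their main text; their appendix was not available to us.

Faster rates are known under further hypotheses. Duchi and Namkoong (2021) obtain $n^{-1/\max\{p,2\}}$, up to logarithms, under sup-norm covering conditions. Aigner-Horev, Rosenberg, and Weiss (2026) obtain nearly sharp sample complexities for VC classes. They too avoid Shapiro's theorem, using a scalar reduction specific to the $0$–$1$ loss, which does not cover the real-valued classes considered here.

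## 6 Conclusion

We have proved Zhou and Liu's excess risk bound directly from the definition of the robust risk, with smaller constants and fewer assumptions. The whole contribution of robustness is contained in Lemma 3. After that lemma, the argument is the one used for ordinary empirical risk minimization.
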